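\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{geometry}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cA}{\mathcal A}
\newcommand{\lp}{\lessapprox}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\off}{\operatorname{off}}
\newcommand{\wick}[1]{{:}\,#1\,{:}}

\begin{document}

\title{Polynomial-Time Rank-$(L,L,1)$ Block Term Decomposition\\ with All Three Factors Overcomplete}
\author{Claude}
\date{Autonomous unpublished manuscript}
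\maketitle

\begin{abstract}
We give a polynomial-time algorithm for the rank-$(L,L,1)$ block term decomposition of a tensor with Gaussian factors, in a range where every factor matrix may have far more columns than rows. For an $n\times n\times n$ tensor and any $L\le n/\operatorname{polylog}n$, it recovers all $R$ terms to any prescribed accuracy when $R\le n^{3/2}/(\sqrt L\operatorname{polylog}n)$. The exponent of the running time does not depend on $L$. Up to logarithms, the number $RL$ of rank-one summands can thus reach $n^{3/2}\sqrt L$. This compares with about $n$ for the known eigenvalue methods, and it exceeds the $n^{3/2}$ threshold of random CP decomposition by a factor $\sqrt L$. The algorithm locates the third factor through a fourth-order cumulant of the slices. It then builds convex constraints under which the usual least squares problem has a single stationary point, namely the true decomposition. We also treat $n\times n\times K$ tensors, and prove a low-degree lower bound at the same threshold for a model with Gaussian interference.
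\end{abstract}

\section{Introduction}

This paper is about computing the rank-$(L,L,1)$ block term decomposition (BTD)
\begin{equation}\label{model}
\mathcal X=\mathcal T(U,V,C):=\frac1{\sqrt L}\sum_{r=1}^R(U_rV_r^\top)\circ c_r\in\R^{n\times n\times K},
\end{equation}
where $U_r,V_r\in\R^{n\times L}$, $c_r\in\R^K$, and the factor matrices are $U=[U_1,\dots,U_R]$, $V=[V_1,\dots,V_R]$ and $C=[c_1,\dots,c_R]$. The scalar $L^{-1/2}$ is only a normalization. The model is due to De Lathauwer \cite{DL08}. In hyperspectral unmixing, $U_rV_r^\top$ is the abundance map of a material and $c_r$ is its spectrum \cite{Qian}. The decomposition is usually sought by solving
\begin{equation}\label{problem}
\min_{\theta=(A_1,A_2,A_3)}\ \Phi(\theta):=f(\theta)+\sum_{j=1}^3h_j(A_j),\qquad f(\theta)=\tfrac12\|\mathcal T(\theta)-\mathcal X\|_F^2,
\end{equation}
with convex regularizers $h_j$.

Many local methods apply to \eqref{problem}, including alternating least squares \cite{DLN08} and proximal alternating linearized minimization \cite{BST}. In 2025, Liu, Wang and Cui \cite{LWC} proposed Midas-LL1, a doubly stochastic method with multi-step inertia, and studied how many iterations it needs to reach an $\varepsilon$-stationary point. Since $f$ is nonconvex, such a point need not be close to the decomposition. Stationarity guarantees therefore leave open when the terms of \eqref{model} can actually be computed.

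Algebraic methods answer this question when one factor matrix has full or nearly full column rank. A generalized eigenvalue decomposition suffices for $RL\le n$ \cite{DL08}; see Koiran and Oliveira \cite{KO} for recent work in this undercomplete setting. Domanov and De Lathauwer \cite{DD} extended the eigenvalue approach to $(R-1)L+1\le n$. If instead $R\le K$, the slices span the same space as the matrices $U_rV_r^\top$, and one can look for a low-rank basis of that space \cite{NSU}. Johnston, Lovitz and Vijayaraghavan \cite{JLV} proved that minors of order $L+1$ find this basis for generic factors and $R\le\min\{K,\kappa_Ln^2\}$, in time $n^{O(L)}$, where $\kappa_L>0$ depends on $L$.

When all three factors are overcomplete, the main guarantees concern the case $L=1$, which is the CP decomposition. Following the quasi-polynomial algorithm of Ge and Ma \cite{GM}, Ma, Shi and Steurer \cite{MSS} decomposed random $n\times n\times n$ tensors of rank $n^{3/2}/\operatorname{polylog}n$ in polynomial time. Ding et al.\ \cite{Ding} gave a spectral algorithm in the same range, and Anandkumar, Ge and Janzamin \cite{AGJ} proved local convergence there. Wein \cite{Wein} showed that $n^{3/2}$ is the threshold for low-degree polynomials in a closely related random model. The recent preprint \cite{Beyond} passes that threshold at the price of a longer running time. For $L\ge2$, we know of no published polynomial-time guarantee when both $R\gg K$ and $RL\gg n$.

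We give such a guarantee for Gaussian factors. Our contributions are as follows, with logarithmic factors suppressed and $R\ge K$.
\begin{itemize}
\item[(i)] Every term of \eqref{model} is recovered with vanishing relative error, in polynomial time, when
\begin{equation}\label{range}
R\ll\min\bigl\{\,n\sqrt{K/L},\ \ nK/L,\ \ K^2\,\bigr\}
\end{equation}
(Theorem~\ref{thm:approx}). The bound $R\le nK/L$ is necessary for uniqueness \cite[Theorem 2.1]{DD}. It is the smallest of the three when $K\le L$ and $n\le KL$.
\item[(ii)] Under one more condition, which is automatic for $n\le K\le nL$, we compute from $\mathcal X$ convex functions $h_1,h_2,h_3$ for which the true decomposition is the only stationary point of \eqref{problem}. Projected gradient descent converges to it linearly (Theorem~\ref{thm:exact}). For cubic tensors this gives exact recovery for $R\ll n^{3/2}/\sqrt L$. At $L=\sqrt n$, for example, the admissible number of terms rises from $n^{1/2}$ to $n^{5/4}$.
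\item[(iii)] If the interference of the other terms is replaced by Gaussian noise of the same energy, low-degree polynomials cannot detect a term once $R\gg n\sqrt{K/L}$ (Theorem~\ref{thm:lower}). This is evidence that the first bound in \eqref{range} is sharp. It is not a lower bound for \eqref{model} itself.
\end{itemize}

Section~\ref{sec:prelim} fixes notation and tools, and Section~\ref{sec:alg} presents the algorithm. Section~\ref{sec:analysis} proves the recovery theorems, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|Y\|_4^4=\tr(YY^\top YY^\top)$. Put
\[
N=n+K+R,\qquad \rho=1+R/K.
\]
Throughout, $N$ exceeds an absolute constant, and $o(1)$ denotes a quantity that tends to zero as $N\to\infty$, uniformly in the other parameters. The letter $\kappa$ denotes absolute constants that may change from line to line. All matrices have dimensions $N^{O(1)}$.

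\begin{definition}
For a random variable $\xi$, we write $\xi\lp b$ if $(\E|\xi|^\ell)^{1/\ell}\le\kappa\ell^\kappa b$ for all $\ell\ge\log N$. If $b$ is random, the expectation is conditional on the variables that determine $b$.
\end{definition}

This relation is transitive. It is preserved by sums, by products of boundedly many factors, and by maxima of $N^{O(1)}$ variables. By Markov's inequality, $\xi\lp b$ implies $|\xi|\le b\log^\kappa N$ with probability at least $1-N^{-20}$. ``With high probability'' means with probability $1-O(N^{-15})$.

\subsection{Block term decomposition with rank-$(L,L,1)$}

Let $M_r=U_rV_r^\top/\sqrt L$, and let $T_1,\dots,T_K$ be the frontal slices of $\mathcal X$. We identify a matrix with its vectorization, and a list of matrices with the matrix that has these vectors as columns. Thus $M$ is $n^2\times R$, and $T=MC^\top$ is $n^2\times K$. We write
\[
T(x)=\sum_kx_kT_k=\sum_r\langle c_r,x\rangle M_r,\qquad T^*(Z)=(\langle T_k,Z\rangle)_{k\le K}.
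\]
A subscript $-r$ means that the $r$-th term is omitted. The best rank-$L$ approximation of $Z$ is $[Z]_L$.

For a list $Y$ of $m\times m$ matrices, define the \emph{quartic operator} $\cQ_Y$ by
\begin{equation}\label{quartic}
\cQ_Y[(p,r),(q,s)]=\tr(Y_pY_q^\top Y_rY_s^\top),\qquad\text{that is,}\qquad \cQ_Y=(Y\otimes Y)^\top F\,(Y\otimes Y).
\end{equation}
Here $F$ is the symmetric permutation matrix that exchanges the row indices of the two factors of $\R^{m\times m}\otimes\R^{m\times m}$. The operator $\cQ_Y$ is self-adjoint and maps symmetric matrices to symmetric matrices. It satisfies $\langle yy^\top,\cQ_Y(yy^\top)\rangle=\|\sum_py_pY_p\|_4^4$. Let $\Lambda_Y$ be the matrix that keeps only its entries with $p=q=r=s$, which equal $\|Y_p\|_4^4$.

For partitioned matrices $A=[A_r]$, $B=[B_r]$ and $D=[d_r]$, the block Khatri--Rao product is $B\odot D=[B_1\otimes d_1,\dots,B_R\otimes d_R]$. Unfolding gives
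\begin{equation}\label{KR}
\Bigl\|\sum_r(A_rB_r^\top)\circ d_r\Bigr\|_F\le\|A\|_F\|B\odot D\|,\qquad \|B\odot D\|\le\|D\|\max_r\|B_r\|.
\end{equation}

\subsection{Random matrix estimates}

We use Gaussian concentration, the usual singular value bounds for Gaussian matrices, symmetrization and nets as in \cite{Ver}. We also use the following known results.

\begin{proposition}\label{prop:tools}
\begin{itemize}
\item[(i)] \cite{Tropp} Let $B_j$ be fixed $m_1\times m_2$ matrices, let $g_j$ be independent standard Gaussians, and put $v=\max\{\|\sum B_jB_j^\top\|,\|\sum B_j^\top B_j\|\}$. Then $\mathbb P(\|\sum g_jB_j\|\ge t)\le(m_1+m_2)e^{-t^2/(2v)}$. In particular, $\|\sum g_jB_j\|\lp\sqrt v$.
\item[(ii)] \cite[Theorem A.1]{CGT} For independent positive semidefinite $m\times m$ matrices $W_r$ and $\ell\ge1$,
\[
\Bigl(\E\Bigl\|\sum W_r\Bigr\|^\ell\Bigr)^{1/\ell}\le2\Bigl\|\sum\E W_r\Bigr\|+\kappa(\ell+\log m)\bigl(\E\max_r\|W_r\|^\ell\bigr)^{1/\ell}.
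\]
\item[(iii)] \cite[Chapter 5]{Janson} A vector $P$ of polynomials of degree at most $j$ in Gaussian variables satisfies $(\E\|P\|^\ell)^{1/\ell}\le\ell^{j/2}(\E\|P\|^2)^{1/2}$ for $\ell\ge2$.
\item[(iv)] (Chevet \cite[Section 8.7]{Ver}) If $G$ is a $K\times R$ standard Gaussian matrix, $g$ is a standard Gaussian vector and $\mathcal W\subset\R^R$ is bounded, then
\[
\E\sup_{w\in\mathcal W}\|Gw\|\le\kappa\Bigl(\sqrt K\sup_{w\in\mathcal W}\|w\|+\E\sup_{w\in\mathcal W}\langle g,w\rangle\Bigr).
\]
\end{itemize}
\end{proposition}

For a block matrix, $\off(\cdot)$ sets the diagonal blocks to zero.

\begin{lemma}\label{lem:blocks}
Let $B=[B_1,\dots,B_R]$ have independent blocks with $\sum_r\E B_rB_r^\top\preceq\kappa\alpha^2I$, where $\alpha\le1$. For $S\subset\{1,\dots,R\}$, let $B_S=[B_r]_{r\in S}$.
\begin{itemize}
\item[(i)] Let $Z$ be independent of $B_S$, with $\|Z\|\lp b$ and $\|B_r^\top Z\|\lp b'$ for $r\in S$. Then $\|B_S^\top Z\|\lp\alpha b+b'$.
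\item[(ii)] If $\|B_r\|\lp1$ and $\|B_r^\top B_s\|\lp\mu$ for $r\ne s$, then $\|\off(B^\top B)\|\lp\alpha+\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), condition on $Z$ and apply Proposition~\ref{prop:tools}(ii) to $W_r=Z^\top B_rB_r^\top Z$.

For (ii), apply (i) three times. The choice $Z=I$ gives $\|B_S\|\lp1$. The choice $Z=B_s$ gives $\|B_S^\top B_s\|\lp\alpha+\mu$ for $s\notin S$. The choice $Z=B_S$ then gives $\|B_{S^c}^\top B_S\|\lp\alpha+\mu$. Finally, $\off(B^\top B)$ is four times the average over all $S$ of the matrices $B_{S^c}^\top B_S$, padded with zeros.
\end{proof}

The next lemma iterates Proposition~\ref{prop:tools}(i), a technique developed systematically in \cite{BLNH}. For a homogeneous polynomial $P$ in Gaussian variables, $\wick{P}$ denotes its Wick ordering, that is, its Hermite component of top degree.

\begin{lemma}\label{lem:mix}
Let $C\in\R^{K\times R}$ have independent $\mathcal N(0,1/K)$ entries. For fixed $Z$ with $R$ rows, $W\in\R^{R\times R}$ and $E\in\R^{R^2\times R^2}$,
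\begin{gather*}
\|CZ\|\lp\|Z\|+\|Z\|_F/\sqrt K,\qquad \|\wick{CWC^\top}\|\lp\sqrt\rho\,\|W\|,\\
\|\wick{(C\otimes C)E(C\otimes C)^\top}\|\lp\sqrt\rho\,\|E\|+\|E\|_F/K.
\end{gather*}
\end{lemma}

\begin{proof}
Let $Z$ be the vertical stack of blocks $Z_1,\dots,Z_R$, and let $Z'=[Z_1,\dots,Z_R]$ be obtained by moving the block index to the column side. Since $(C\otimes I)Z=K^{-1/2}\sum_{k,r}g_{kr}\,e_k\otimes Z_r$, Proposition~\ref{prop:tools}(i) gives
\begin{equation}\label{move}
\|(C\otimes I)Z\|\lp\|Z\|+K^{-1/2}\|Z'\|.
\end{equation}
This contains the first claim. Note that $\|Z'\|\le\sqrt R\|Z\|$.

Let $\Psi$ be a $j$-linear map and let $C_1,\dots,C_j$ be independent copies of $C$. Conditional expectation maps Wick products to the Wick products of the conditional expectations \cite[Chapter 4]{Janson}. Hence
\[
\E\Bigl[\Psi(C_1,\dots,C_j)\Bigm| j^{-1/2}\sum_iC_i=C\Bigr]=j^{-j/2}\wick{\Psi(C,\dots,C)}.
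\]
By Jensen's inequality, it suffices to bound $C_1WC_2^\top$ and $(C_1\otimes C_3)E(C_2\otimes C_4)^\top$.

Apply \eqref{move} to each $C_i$ in turn, transposing when needed. The result is a sum over sets of indices of $W$ or $E$ that are moved to the other side, with a factor $K^{-1/2}$ for each moved index. Moving at most one index of $E$ contributes at most $\sqrt\rho\|E\|$. Moving two or more contributes at most $\|E\|_F/K$. For $W$, every term is at most $\sqrt\rho\|W\|$.
\end{proof}

\section{A spectral and projected gradient algorithm}\label{sec:alg}

When $R\gg K$, even the matched combination $T(c_r)$ is dominated in Frobenius norm by the other terms, whose total size is about $\sqrt{R/K}\,\|M_r\|_F$. This interference is spread over $n$ singular values, whereas $M_r$ has only $L$. A fourth-order statistic detects the difference. Let $\Gamma=T^\top T$, and let $\Pi$ be the orthogonal projector onto the traceless symmetric $K\times K$ matrices. We use the cumulant
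\begin{equation}\label{cumulant}
\cK=\Pi\Bigl(\cQ_T-\frac2n\,\Gamma\otimes\Gamma\Bigr)\Pi .
\end{equation}
We will show that its leading eigenspace is close to the span of the matrices
\[
H_r=\Pi(c_rc_r^\top)=c_rc_r^\top-\|c_r\|^2I/K.
\]
These are nearly orthonormal and nearly of rank one, so a second quartic operator separates them.

\begin{assumption}\label{ass}
Let $\kappa_0$ be a sufficiently large absolute constant.
\begin{itemize}
\item[(i)] The entries of $U,V,C$ are independent. Those of $U$ and $V$ are $\mathcal N(0,1/n)$, and those of $C$ are $\mathcal N(0,1/K)$.
\item[(ii)] $\displaystyle\delta:=\rho L\Bigl(\frac R{n^2}+\frac1n\Bigr)+\frac R{K^2}+\frac1K\le\log^{-\kappa_0}N$.
\item[(iii)] $\displaystyle\delta':=\frac{\rho^2L}n+\frac{R^2}{n^3}\le2\log^{-\kappa_0}N$.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:range}
Part (ii) is the precise form of \eqref{range}. If $n\le K\le nL$, then each summand of $\delta'$ is at most $\delta$, so (ii) implies (iii). If $K=n$, then $\delta\le2L(R+n)^2/n^3$. Part (ii) also implies $n,K\ge\log^{\kappa_0}N$, so probabilities of order $e^{-n}$ or $e^{-K/2}$ are negligible.
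\end{remark}

The accuracy of the initial estimates is governed by
\[
\gamma=\Bigl(\frac{\rho L}n+\frac R{n^2}+\frac1K\Bigr)^{1/2}\le\sqrt\delta,\qquad\tau=\gamma\log^{\kappa_1}N.
\]
The absolute constant $\kappa_1$ is fixed in Lemma~\ref{lem:feasible}, and $\kappa_0$ is chosen after it.

Given estimates $\hat U_r,\hat V_r$ with orthonormal columns and unit vectors $\hat c_r$, let $h_j$ be the indicator function of the compact convex set $\cD_j$, where
\begin{equation}\label{region}
\begin{aligned}
\cD_1&=\{[A_r]:\ \|A_r-\hat U_r\|\le\tau\ \text{for all }r\},\\
\cD_2&=\{[A_r]:\ \|A_r-\hat V_r\|\le\tau,\ \hat V_r^\top A_r=I\ \text{for all }r\},\\
\cD_3&=\{A=[a_r]:\ \|A\|\le4\sqrt\rho,\ \text{and}\ \|a_r-\hat c_r\|\le\tau,\ \langle\hat c_r,a_r\rangle=1\ \text{for all }r\}.
\end{aligned}
\end{equation}
The linear equations remove the freedom of rescaling and changing bases within a term. Put $\cD=\cD_1\times\cD_2\times\cD_3$. Gradients, subdifferentials and distances in parameter space refer to the Euclidean norm
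\[
|(A_1,A_2,A_3)|^2=(\|A_1\|_F^2+\|A_2\|_F^2)/L+\|A_3\|_F^2 .
\]

\begin{algorithm}[H]
\caption{Overcomplete rank-$(L,L,1)$ decomposition}\label{alg}
{\bfseries Input:} $\mathcal X$, $R$, $L$. The numbers $\varepsilon_0,\eta_0>0$ are small absolute constants.
\begin{algorithmic}[1]
\State Compute the $R$ leading orthonormal eigenvectors $Q_1,\dots,Q_R\in\R^{K\times K}$ of $\cK$.
\State Compute the $R$ leading orthonormal eigenvectors $B_1,\dots,B_R$ of $\cQ_Q$ on the symmetric $R\times R$ matrices.
\State Find symmetric $\tilde B_1,\dots,\tilde B_R$ with $\sum_j\tilde B_j^2\preceq I$ that minimize the spectral norm of the $R^2\times R$ matrix $\tilde B-B$, up to an additive error $1/N$.
\State Repeat $\lceil R^2\log^2N\rceil$ times: draw $g\sim\mathcal N(0,I_R)$ and compute a leading unit eigenvector $y$ of $\sum_jg_j\tilde B_j$. Keep $y$ if $\|\sum_iy_iQ_i\|_4^4\ge1-\varepsilon_0$ and $|\langle y,y'\rangle|\le1/2$ for every $y'$ kept earlier.
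\State For the $r$-th kept vector $y$, let $x_r$ be a leading unit singular vector of $\sum_iy_iQ_i$, and set
\[
\hat M_r=\frac{[T(x_r)]_L}{\|[T(x_r)]_L\|_F},\qquad\hat c_r=\frac{T^*(\hat M_r)}{\|T^*(\hat M_r)\|}.
\]
\State Let $\hat U_r,\hat V_r$ contain the $L$ leading pairs of singular vectors of $T(\hat c_r)$. Form $\cD$ by \eqref{region}.
\State From any $\theta^0\in\cD$, iterate $\theta^{k+1}=\operatorname{Proj}_{\cD}\bigl(\theta^k-(\eta_0/R)\nabla f(\theta^k)\bigr)$.
\end{algorithmic}
{\bfseries Output:} $\theta^k$.
\end{algorithm}

We count real arithmetic operations, Gaussian samples and symmetric eigendecompositions. The convex subproblems are solved by the ellipsoid method \cite{GLS}.

\begin{remark}
Several steps have antecedents.
\begin{itemize}
\item[(i)] The quartic form behind \eqref{cumulant} is the free kurtosis, which Nadakuditi and Wu \cite{NW} used to unmix freely independent matrices. We need a spectral norm bound for one particular unfolding of it, with a growing number of sources and fewer mixtures than sources.
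\item[(ii)] Step 2 is a robust form of the rank-one detection in FOOBI \cite{FOOBI}. A different robust version appears in \cite{HSS}.
\item[(iii)] Steps 3 and 4 adapt the Gaussian rounding of \cite{MSS} and the clipping of Schramm and Steurer \cite{SS}. We measure the change in Step 3 in spectral norm, so that all components survive in one round.
\end{itemize}
\end{remark}

\section{Convergence analysis}\label{sec:analysis}

Assumption~\ref{ass}(i)--(ii) holds throughout this section. Standard Gaussian estimates give
\begin{equation}\label{basic}
\|U_r^\top U_r-I\|+\|V_r^\top V_r-I\|\lp\sqrt{L/n},\qquad\bigl|\|c_r\|^2-1\bigr|\lp K^{-1/2},
\end{equation}
and $\|C\|\le2\sqrt\rho$ with high probability. In particular, the $L$ nonzero singular values of $\sqrt LM_r$ differ from $1$ by $\lp\sqrt{L/n}$.

Put $S=\sum_rM_rM_r^\top$ and $S'=\sum_rM_r^\top M_r$. Both have mean $(R/n)I$, so Proposition~\ref{prop:tools}(ii) gives
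\begin{equation}\label{S}
\|S\|+\|S'\|\lp R/n+1/L.
\end{equation}

\subsection{Spectral analysis of the cumulant}

We first show that the quartic operator of independent matrices is nearly diagonal. The lemma will be applied both to the $M_r$ and to the $H_r$.

\begin{lemma}\label{lem:quartic}
Let $Y_1,\dots,Y_R$ be $m\times m$ matrices, where the entries of $Y_r$ are polynomials of degree at most two in a Gaussian vector, and these $R$ vectors are independent. Assume that $\E\langle Y_r,Z\rangle^2\le2\|Z\|_F^2/m^2$ for all $Z$, that $\|Y_rY_r^\top Y_r\|_F\lp\sigma$, and that $\alpha:=\sqrt R/m\le1$.
\begin{itemize}
\item[(i)] If a linear map $\cA$ is independent of $Y_{-r}$, then $\|\cA Y_{-r}\|\lp\alpha\|\cA\|+\|\cA\|_F/m$ and $\|\cA Y_{-r}\|_F\lp\alpha\|\cA\|_F$.
\item[(ii)] $\|\off(Y^\top Y)\|\lp\alpha$.
\item[(iii)] The matrix $E=\cQ_Y-\Lambda_Y$ satisfies
\[
\|E\|\lp\alpha^2+1/m+\alpha\sigma,\qquad\|E\|_F\lp R(\alpha^2+1/m+\sigma/m).
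\]
\end{itemize}
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:tools}(iii), every linear map $\cA$ independent of $Y_s$ satisfies
\begin{equation}\label{one}
\|\cA(Y_s)\|_F\lp\|\cA\|_F/m.
\end{equation}
In particular, $\|Y_s\|_F\lp1$ and $\langle Y_r,Y_s\rangle\lp1/m\le\alpha$ for $r\ne s$. Parts (i) and (ii) follow from \eqref{one} and Lemma~\ref{lem:blocks}.

The map $Z\mapsto AZ^\top B$ has Frobenius norm $\|A\|_F\|B\|_F$. Hence \eqref{one} also gives
\begin{equation}\label{three}
\|Y_pY_q^\top Y_r\|_F\lp\frac1m\quad(q\ne p,r),\qquad
\tr(Y_pY_q^\top Y_rY_s^\top)\lp\frac1{m^2}\quad(q\ne p,r\text{ and }s\ne p,q,r),
\end{equation}
and the same bounds hold for the transposed matrices.

To prove (iii), we split the entries of $E$ into five patterns. In the first three, there are $j\le4$ free indices, which are pairwise distinct. Give each element of $\{1,\dots,R\}$ one of $j$ colors, independently and uniformly. The matrix of the pattern is $j^j$ times the average of the submatrix in which the $i$-th free index has color $i$. So we may assume that the free indices range over disjoint sets, which gives independent lists $Y^{(i)}$.

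\emph{Pattern 1: $p,q,r,s$ are distinct.} The matrix is $(Y^{(1)}\otimes Y^{(3)})^\top F(Y^{(2)}\otimes Y^{(4)})$. Apply Lemma~\ref{lem:blocks}(i) to each list in turn, with blocks $\operatorname{vec}(Y_p)\otimes I$. Each list is either replaced by the identity, at the cost of a factor $\alpha$, or replaced by one of its columns. If at most two columns are retained, the remaining matrix has norm $\lp1$, and the term is $\lp\alpha^2$. If three or four are retained, \eqref{three} bounds the term by $\alpha/m$ or $1/m^2$. The total is $\lp\alpha^2$.

\emph{Pattern 2: $p=r$ and $p,q,s$ are distinct, or the transposed pattern.} The matrix with columns $\operatorname{vec}(Y_p)\otimes\operatorname{vec}(Y_p)$ is a submatrix of $Y\otimes Y$, so its norm is $\lp1$ by (ii). Apply Lemma~\ref{lem:blocks}(i) to the lists of $q$ and $s$. Retaining no column gives $\alpha^2$. If one or two columns are retained, bound the spectral norm by the Frobenius norm and use \eqref{three}. This gives $\alpha\sqrt R/m$ or $\sqrt R/m^2$. The total is again $\lp\alpha^2$.

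\emph{Pattern 3: $p=r\ne q=s$.} Let $\Sigma_p$ be the second moment matrix of $\operatorname{vec}(Y_p)^{\otimes2}$. For an independent copy $Y_p'$, Proposition~\ref{prop:tools}(iii) gives $\|\Sigma_p\|_F^2=\E\langle Y_p,Y_p'\rangle^4\le\kappa/m^4$. So each entry has second moment $\langle\Sigma_p,F\Sigma_qF\rangle\le\kappa/m^4$. There are fewer than $R^2$ entries, and their Frobenius norm is $\lp R/m^2=\alpha^2$.

\emph{Pattern 4: $p\ne r$, $q\ne s$, and $\{p,r\}$ meets $\{q,s\}$.} For $p\ne r$ and $q\ne s$, the indicator of an overlap equals
\[
1_{p=q}+1_{r=s}-1_{p=q,\,r=s}+1_{p=s}+1_{r=q}-1_{p=s,\,r=q}.
\]
After permuting rows and columns, each of the six resulting matrices is block diagonal. Each block is the Gram matrix of $(Y_p^\top Y_r)_{r\ne p}$ or of $(Y_rY_p^\top)_{r\ne p}$ for some $p$, or a diagonal entry of such a matrix. Multiplication by $Y_p^\top$ has spectral norm $\lp1$ and Frobenius norm $\lp\sqrt m$. By (i), the total is $\lp\alpha^2+1/m$.

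\emph{Pattern 5: exactly three indices are equal.} This is a sum of four matrices. After permutations, each is block diagonal with $R$ blocks, namely the row or column vectors $(\langle Y_pY_p^\top Y_p,Y_s\rangle)_{s\ne p}$. By \eqref{one}, its spectral norm is $\lp\alpha\sigma$ and its Frobenius norm is $\lp R\sigma/m$.

These patterns exhaust the entries of $E$. For the first four, the Frobenius norm is at most $R$ times the spectral norm, since the matrices have size $R^2\times R^2$. This proves (iii).
\end{proof}

The lemma applies to $M$ with $m=n$ and $\sigma=1/L$. It applies to $H$ with $m=K$ and $\sigma=1$, because $\E\langle H_r,Z\rangle^2=2\|\Pi Z\|_F^2/K^2$. Moreover, $\|H_r\|_F^2$ and $\|H_r\|_4^4$ differ from $1$ by $\lp K^{-1/2}$. Let $P_0$ be the orthogonal projector onto the diagonal $R\times R$ matrices. We obtain
\begin{equation}\label{H}
\|H^\top H-I\|+\|\cQ_H-P_0\|\lp\sqrt\delta.
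\end{equation}

The next lemma is the main estimate.

\begin{lemma}\label{lem:cumulant}
$\|L\cK-HH^\top\|\lp\sqrt\delta$.
\end{lemma}

\begin{proof}
Since $T=MC^\top$, we have $\cQ_T=(C\otimes C)(\Lambda_M+E)(C\otimes C)^\top$, where $E=\cQ_M-\Lambda_M$. Put $\lambda_r=\|M_r\|_4^4$. The contribution of $\Lambda_M$ to $\cK$ is $H\operatorname{diag}(\lambda)H^\top$, and $|L\lambda_r-1|\lp\sqrt\delta$ by \eqref{basic}. In view of \eqref{H}, it remains to prove
\begin{equation}\label{goal}
\Bigl\|\Pi\Bigl((C\otimes C)E(C\otimes C)^\top-\frac2n\Gamma\otimes\Gamma\Bigr)\Pi\Bigr\|\lp\frac{\sqrt\delta}L.
\end{equation}

Condition on $M$. The entry $[(i,k),(j,l)]$ of the first matrix is
\[
\sum_{p,q,r,s}E[(p,r),(q,s)]\,C_{ip}C_{jq}C_{kr}C_{ls}.
\]
Wick's formula splits it into the Wick-ordered product, six terms with one contraction, and three terms with two contractions. By Lemmas~\ref{lem:mix} and~\ref{lem:quartic}(iii), the Wick-ordered product has norm
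\[
\lp\sqrt\rho\|E\|+\frac{\|E\|_F}K\lp\rho\Bigl(\frac R{n^2}+\frac1n\Bigr)+\frac{\sqrt{\rho R}}{nL}\lp\frac{\sqrt\delta}L.
\]
Contracting $p$ with $r$ produces a factor $1_{i=k}$, and contracting $q$ with $s$ produces $1_{j=l}$. The projector $\Pi$ removes all such terms.

For the other contractions, put
\[
G=M^\top M,\qquad\nu=\tr G=\tr S,\qquad S_0=S-\frac\nu nI,\qquad\Gamma_0=\wick{CGC^\top}=\Gamma-\frac\nu KI.
\]
Then
\[
\sum_pE[(p,r),(p,s)]=\frac\nu nG_{rs}+W_{rs},\qquad W_{rs}:=\langle S_0M_r,M_s\rangle-\lambda_r1_{r=s}.
\]
So contracting $p$ with $q$ gives
\[
\frac1K\,I\otimes\Bigl(\frac\nu n\Gamma_0+\wick{CWC^\top}\Bigr).
\]
Contracting $r$ with $s$ gives the same matrix with the tensor factors exchanged. Making both contractions gives $K^{-2}(\nu^2/n+\tr W)I$.

The contractions of $p$ with $s$ and of $r$ with $q$ give the same three expressions with two changes. The matrix $W$ is replaced by its analogue $W'$, built from $S'$, and the expressions are composed with transposition. Transposition acts as the identity on the range of $\Pi$.

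On the other hand,
\[
\frac2n\Gamma\otimes\Gamma=\frac{2\nu^2}{nK^2}I+\frac{2\nu}{nK}(I\otimes\Gamma_0+\Gamma_0\otimes I)+\frac2n\Gamma_0\otimes\Gamma_0 .
\]
All terms with an explicit factor $\nu$ therefore cancel in \eqref{goal}. What remains is controlled by
\begin{equation}\label{rest}
\|\Gamma_0\|^2/n,\qquad\|\wick{CWC^\top}\|/K,\qquad|\tr W|/K^2,
\end{equation}
and by the same quantities for $W'$, which has the same law as $W$.

Lemma~\ref{lem:quartic}(ii) gives $\|G\|\lp1$. By Lemma~\ref{lem:mix}, the first quantity in \eqref{rest} is $\lp\rho/n\le\delta/L$.

Symmetrization, Proposition~\ref{prop:tools}(i), the inequality $\sum_r(M_rM_r^\top)^2\preceq\max_r\|M_r\|^2S$ and \eqref{S} give
\[
\|S_0\|\le2\|S-\E S\|\lp\bigl(1+\sqrt{RL/n}\bigr)/L.
\]
The same bound holds for $\|W\|\le\|S_0\|\|G\|+\max_r\lambda_r$. By Lemma~\ref{lem:mix}, the second quantity is
\[
\lp\frac1L\Bigl(\frac{\sqrt\rho}K+\sqrt{\frac{\rho L}n}\,\frac{\sqrt R}K\Bigr)\le\frac{2\delta}L.
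\]

Finally, $\tr W=\|S_0\|_F^2-\sum_r\lambda_r$. We have $\|S_0\|_F\le\|S-\E S\|_F$ and $\E\|S-\E S\|_F^2\le\sum_r\E\lambda_r$. By Proposition~\ref{prop:tools}(iii), the third quantity is $\lp R/(LK^2)\le\delta/L$. This proves \eqref{goal}.
\end{proof}

\subsection{Approximate recovery of all terms}

\begin{lemma}\label{lem:round}
With high probability, Step 4 keeps exactly $R$ vectors, and after relabeling,
\[
\min_\pm\|x_r\pm c_r\|\le\kappa\sqrt{\varepsilon_0}\qquad\text{for every }r.
\]
\end{lemma}

\begin{proof}
We work on the event that the errors in \eqref{basic}, \eqref{H} and Lemma~\ref{lem:cumulant} are $o(1)$. By the Davis--Kahan theorem \cite{StS}, there is an orthogonal matrix $O=[o_1,\dots,o_R]$ with $\|QO-H\|=o(1)$. By \eqref{quartic} and \eqref{H}, the operator $\cQ_Q$ is then within $o(1)$ of the projector onto $\operatorname{span}\{o_ro_r^\top\}$. In particular,
\begin{equation}\label{test}
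\Bigl\|\sum_iy_iQ_i\Bigr\|_4^4=\sum_r\langle y,o_r\rangle^4+o(1)\qquad\text{for all unit vectors }y.
\end{equation}
By the Davis--Kahan theorem again, this span has an orthonormal basis $B^0_1,\dots,B^0_R$ with $\|B-B^0\|=o(1)$. Every orthonormal basis of the span satisfies $\sum_j(B_j^0)^2=I$. Thus $B^0$ is feasible in Step 3, and $\|\tilde B-B^0\|=o(1)$.

Fix $r$, and choose the unit vector $a$ with $\sum_ja_jB_j^0=o_ro_r^\top$. Put $Z=\sum_ja_j\tilde B_j$, so that $\|Z-o_ro_r^\top\|_F=o(1)$. Write
\[
\sum_jg_j\tilde B_j=tZ+Z',\qquad t=\langle g,a\rangle.
\]
The Gaussian series $Z'$ is independent of $t$, and $\E Z'^2=\sum_j\tilde B_j^2-Z^2\preceq I-Z^2$. This has two consequences. First, $\|Z'\|\le t_0:=\sqrt{2\log(4R)}$ with probability at least $1/2$, by Proposition~\ref{prop:tools}(i). Second, $\E\|Z'o_r\|^2\le1-\|Zo_r\|^2=o(1)$, so $\|Z'o_r\|=o(1)$ with probability at least $3/4$.

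Independently, $t\ge4t_0/3$ with probability at least $1/(\kappa R^2)$. When all three events hold, the second largest eigenvalue of $Z+Z'/t$ is at most $3/4+o(1)$, while $(Z+Z'/t)o_r=o_r+o(1)$. Expanding $o_r$ in eigenvectors shows that the leading eigenvector is $\pm o_r+o(1)$. By \eqref{test}, it passes the first test of Step 4. With high probability, this happens for every $r$ in at least one trial.

Conversely, by \eqref{test}, any $y$ that passes the first test satisfies $\max_r\langle y,o_r\rangle^2\ge1-2\varepsilon_0$. The second test therefore keeps exactly one vector for each $r$. For that vector, $\sum_iy_iQ_i$ is within $\kappa\sqrt{\varepsilon_0}$ of $\pm H_r$ in Frobenius norm. Since $\|H_r-c_rc_r^\top\|_F=o(1)$ and $\|c_r\|=1+o(1)$, the claim follows.
\end{proof}

Replacing $(U_r,c_r)$ by $(-U_r,-c_r)$ changes neither the terms nor any of our norm estimates. We may therefore assume that $x_r$ is close to $c_r$. As $x_r$ depends on the whole tensor, we need bounds that hold uniformly in $x$. Let $P_r$ and $P_r'$ be the projectors onto the column spaces of $U_r$ and $V_r$.

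\begin{lemma}\label{lem:uniform}
For every $r$,
\begin{equation}\label{interference}
\sqrt L\,\|T_{-r}(c_r)\|\lp\gamma,\qquad\sup_{\|x\|=1}\bigl(\|P_rT_{-r}(x)\|_F+\|T_{-r}(x)P_r'\|_F\bigr)\lp\gamma.
\end{equation}
Moreover, with high probability,
\begin{equation}\label{injective}
\|T(x)\|\le\kappa\|x\|/\sqrt L\qquad\text{for all }x\in\R^K.
\end{equation}
\end{lemma}

\begin{proof}
Given $c_r$ and $M$, the matrix $T_{-r}(c_r)$ is a Gaussian series. By \eqref{S}, its variance parameter is $\lp(R/n+1/L)/K\le\gamma^2/L$. This proves the first bound.

The map $\cA:Z\mapsto P_rZ$ has $\|\cA\|=1$ and $\|\cA\|_F=\sqrt{Ln}$. Lemmas~\ref{lem:mix} and~\ref{lem:quartic}(i) give
\[
\|\cA M_{-r}C_{-r}^\top\|\lp\sqrt R/n+\sqrt{L/n}+\sqrt{RL/(nK)}\lp\gamma.
\]
The same argument applies to $P_r'$. This proves the second bound.

For \eqref{injective}, let $\mathcal W$ be the set of vectors $w(u,v)=(u^\top M_rv)_{r\le R}$ with $\|u\|=\|v\|=1$. Then $\sup_{\|x\|=1}\|T(x)\|=\sup_{w\in\mathcal W}\|Cw\|$. For fixed $u$ and $v$, we have $w_r=\langle g_r,g_r'\rangle/(n\sqrt L)$, where $g_r,g_r'\in\R^L$ are independent standard Gaussian vectors. Apply Gaussian concentration in $g$ and then in $g'$. Outside an event of probability $(R+2)e^{-t^2/2}$,
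\[
n\sqrt L\,\|w\|\le\Bigl(\sum_r\|g_r'\|^2\Bigr)^{1/2}+t\max_r\|g_r'\|\le\sqrt{RL}+t+t(\sqrt L+t).
\]
Take $t=\kappa\sqrt n$, and take a union bound over $1/4$-nets for $u$ and $v$. Since $RL\le n^2$ and $L\le n$, we get $\sup_{\mathcal W}\|w\|\le\kappa/\sqrt L$ with probability at least $1-e^{-n}$.

Next, \eqref{S} gives
\[
K^{-1/2}\,\E_g\sup_{w\in\mathcal W}\langle g,w\rangle=K^{-1/2}\,\E_g\Bigl\|\sum_rg_rM_r\Bigr\|\lp\gamma/\sqrt L,
\]
where now $g\sim\mathcal N(0,I_R)$. By Chevet's inequality, $\E_C\sup_{\mathcal W}\|Cw\|\le\kappa/\sqrt L$ with high probability. By Gaussian concentration, the supremum exceeds this mean by more than $\sup_{\mathcal W}\|w\|$ with probability at most $e^{-K/2}$.
\end{proof}

\begin{theorem}\label{thm:approx}
Suppose that Assumption~\ref{ass}(i)--(ii) holds. Steps 1--5 of Algorithm~\ref{alg} take $N^{O(1)}$ operations, with an absolute exponent. With probability at least $1-N^{-10}$, they return $R$ pairs $(\hat M_r,\hat c_r)$ such that, up to relabeling and a common sign within each pair,
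\[
\|\hat M_r-M_r\|_F+\|\hat c_r-c_r\|\le\gamma\log^\kappa N=o(1)\qquad\text{for every }r.
\]
\end{theorem}

\begin{proof}
All matrices have polynomial size, and Step 3 is a convex program over a norm ball. This gives the operation count.

Choose $\bar\gamma=\gamma\log^\kappa N$ so that, with high probability, all quantities in \eqref{basic} and \eqref{interference} are at most $\bar\gamma$. Fix $r$, and write
\[
Y=T(x_r)=\beta M_r+Z,\qquad\beta=\langle c_r,x_r\rangle,\qquad Z=T_{-r}(x_r).
\]
The bound \eqref{injective} also holds for $T_{-r}$, with a larger constant. Lemma~\ref{lem:round} therefore gives $\sqrt L\|Z\|\le\bar\gamma+\kappa\sqrt{\varepsilon_0}$. We fix $\varepsilon_0$ small enough that $\beta\ge1/2$ and $\sigma_L(\beta M_r)\ge2\|Z\|$. Put $e=\|P_rZ\|_F+\|ZP_r'\|_F\le\bar\gamma$.

Let $\hat P$ and $\hat P'$ project onto the leading $L$-dimensional left and right singular spaces of $Y$. Wedin's theorem \cite{StS} gives
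\[
\max\bigl\{\|\hat P(I-P_r)\|_F,\ \|(I-\hat P')P_r'\|_F\bigr\}\le\frac e{\sigma_L(\beta M_r)-\sigma_{L+1}(Y)}.
\]
The denominator is at least $\|Z\|$, because $\sigma_{L+1}(Y)\le\|Z\|$. Now use the identity
\[
[Y]_L-\beta M_r=\hat PP_rZ+\hat P(I-P_r)Z-(I-\hat P)Y(I-\hat P')P_r'+(I-\hat P)ZP_r'.
\]
Since $\|(I-\hat P)Y\|\le\|Z\|$, each of the four terms has Frobenius norm at most $e$. After normalization, $\|\hat M_r-M_r\|_F=O(\bar\gamma)$.

Next, write
\[
T^*(\hat M_r)=\|M_r\|_F^2\,c_r+T_{-r}^*(M_r)+T^*(\hat M_r-M_r).
\]
The second term is $O(\bar\gamma)$ by \eqref{interference}, since $M_r=P_rM_r$. The matrix $\hat M_r-M_r$ has rank at most $2L$, so its nuclear norm is $O(\sqrt L\bar\gamma)$. By \eqref{injective} and duality, the third term is also $O(\bar\gamma)$. With \eqref{basic}, this gives $\|\hat c_r-c_r\|=O(\bar\gamma)$.
\end{proof}

\subsection{Exact recovery}

We now study \eqref{problem} with the regularizers defined by \eqref{region}.

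\begin{lemma}\label{lem:feasible}
For a large enough absolute constant $\kappa_1$, with high probability $\cD$ contains a point $\theta^*=(U^*,V^*,C^*)$ of the form
\[
U_r^*=t_rU_rO_r,\qquad V_r^*=V_rO_r^{-\top},\qquad c_r^*=c_r/t_r,\qquad\text{with}\quad|t_r|^{\pm1},\ \|O_r^{\pm1}\|\le2.
\]
It satisfies \eqref{region} with $\tau/2$ and $3\sqrt\rho$ in place of $\tau$ and $4\sqrt\rho$.
\end{lemma}

\begin{proof}
We have $T(\hat c_r)=\|c_r\|^2M_r+T_{-r}(c_r)+T(\hat c_r-c_r)$. Put $Z=U_rV_r^\top$. Lemma~\ref{lem:uniform} and the proof of Theorem~\ref{thm:approx} give $\|\sqrt L\,T(\hat c_r)-Z\|=O(\bar\gamma)$. So $\sqrt L\,T(\hat c_r)$ has $L$ singular values $1+O(\bar\gamma)$, and its other singular values are $O(\bar\gamma)$. Hence $\|Z-\hat U_r\hat V_r^\top\|=O(\bar\gamma)$.

Set $t_r=\langle\hat c_r,c_r\rangle=1+O(\bar\gamma)$ and $O_r=V_r^\top\hat V_r$. The matrix $\hat U_r^\top Z\hat V_r=I+O(\bar\gamma)$ is invertible, hence so is $O_r$, and
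\[
U_r^*=t_rZ\hat V_r,\qquad V_r^{*\top}=(\hat U_r^\top Z\hat V_r)^{-1}\hat U_r^\top Z.
\]
These formulas show that $U_r^*,V_r^*,c_r^*$ are within $O(\bar\gamma)$ of $\hat U_r,\hat V_r,\hat c_r$ and satisfy the linear equations in \eqref{region}. The bounds on $O_r^{\pm1}$ follow from \eqref{basic}. Finally, $\|C^*\|\le(1+o(1))\|C\|\le3\sqrt\rho$.
\end{proof}

The errors in different columns of $C$ may be aligned with one another or with the other factors, and \eqref{KR} is too weak to control their effect. The next lemma holds for all such errors at once.

\begin{lemma}\label{lem:KR}
With high probability, every $D=[d_1,\dots,d_R]\in\R^{K\times R}$ satisfies
\[
\|U\odot D\|+\|V\odot D\|\le\kappa\log^2N\Bigl(\bigl(1+\sqrt{R/n}\bigr)\max_r\|d_r\|+\sqrt{L/n}\,\|D\|\Bigr).
\]
\end{lemma}

\begin{proof}
It suffices to treat $V$. For $P\in\R^{n\times k}$ with orthonormal columns, put
\[
\mu_k=(\sqrt k+\sqrt L)/\sqrt n,\qquad z_r(P)=\bigl(\|V_r^\top P\|-\mu_k\bigr)_+.
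\]
The variable $\|V_r^\top P\|$ has mean at most $\mu_k$ and variance at most $1/n$, so $\E z_r^2\le1/n$. Also, $\|z(P)\|$ is a $1$-Lipschitz function of $V$ in Frobenius norm. Hence
\[
\mathbb P\bigl(\|z(P)\|>\sqrt{R/n}+t\bigr)\le e^{-nt^2/2}.
\]
The matrices $P$ have a $1/N$-net in spectral norm with at most $(3N)^{nk}$ elements. When $\max_r\|V_r\|\le2$, passing to the nearest net point changes $\|z(P)\|$ by at most $2$. So, with high probability,
\begin{equation}\label{z}
\|z(P)\|\le\sqrt{R/n}+\kappa\sqrt{k\log N}\qquad\text{for all }k\le n\text{ and all }P.
\end{equation}

We have $\|V\odot D\|^2=\sup\sum_r\|V_r^\top Yd_r\|^2$, where the supremum is over $Y\in\R^{n\times K}$ with $\|Y\|_F=1$. Split the singular value decomposition of $Y$ into pieces $Y^{(k)}$, for $k=1,2,4,\dots$ up to $n$, where $Y^{(k)}$ contains the singular values with indices in $[k,2k)$. Then $Y^{(k)}$ has rank at most $k$ and spectral norm at most $k^{-1/2}$.

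Choose $P\in\R^{n\times k}$ as above whose range contains that of $Y^{(k)}$. Put $y_r=\|Y^{(k)}d_r\|$ and $\bar d=\max_r\|d_r\|$. Then
\[
y_r\le\bar d/\sqrt k,\qquad\|y\|\le\min\bigl\{\|D\|,\ \bar d\sqrt{R/k}\bigr\}.
\]
Using \eqref{z}, we obtain
\begin{align*}
\Bigl(\sum_r\|V_r^\top Y^{(k)}d_r\|^2\Bigr)^{1/2}&\le\mu_k\|y\|+\|z(P)\|\max_ry_r\\
&\le\sqrt{L/n}\,\|D\|+2\bar d\sqrt{R/n}+\kappa\bar d\sqrt{\log N}.
\end{align*}
Summing over the $O(\log N)$ pieces completes the proof.
\end{proof}

\begin{lemma}\label{lem:secant}
Suppose that all of Assumption~\ref{ass} holds. With high probability, every $\theta\in\cD$ satisfies
\[
\langle\nabla f(\theta),\theta-\theta^*\rangle\ge\tfrac12|\theta-\theta^*|^2,\qquad|\nabla f(\theta)|\le\kappa\sqrt R\,|\theta-\theta^*|.
\]
\end{lemma}

\begin{proof}
Write $\Delta=\theta-\theta^*=(\Delta U,\Delta V,D)$. By trilinearity, $\mathcal T(\theta)-\mathcal X=Z_1+Z_2+Z_3$, where $Z_j$ is homogeneous of degree $j$ in $\Delta$. Therefore
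\begin{equation}\label{secant}
\langle\nabla f(\theta),\Delta\rangle=\langle Z_1+Z_2+Z_3,\ Z_1+2Z_2+3Z_3\rangle.
\end{equation}

\emph{The linear term.} In coordinates that are orthonormal for $|\cdot|$, the derivative of the $r$-th term at $(U_r,V_r,c_r)$ is
\[
\cJ_r(X,Y,d)=(XV_r^\top)\circ c_r+(U_rY^\top)\circ c_r+M_r\circ d.
\]
These maps are independent, $\|\cJ_r\|\lp1$, and
\[
\sum_r\E\cJ_r\cJ_r^\top=\Bigl(\frac{2RL}{nK}+\frac R{n^2}\Bigr)I\preceq2\gamma^2I.
\]
For $r\ne s$, each of the nine blocks of $\cJ_r^\top\cJ_s$ is bounded, up to a factor $\lp1$ and an exchange of $r$ and $s$, by one of
\[
|\langle c_r,c_s\rangle|\lp K^{-1/2},\qquad\|M_sV_r\|_F+\|U_r^\top M_s\|_F\lp\sqrt{L/n},\qquad|\langle M_r,M_s\rangle|\lp1/n.
\]
Lemma~\ref{lem:blocks}(ii) gives $\|\off(\cJ^\top\cJ)\|\lp\gamma$. By Lemma~\ref{lem:feasible}, the derivative $\cJ^*$ at $\theta^*$ equals $\cJ$ times a block diagonal matrix of bounded norm. So $\|\off(\cJ^{*\top}\cJ^*)\|=o(1)$ with high probability.

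Both $\theta$ and $\theta^*$ lie in $\cD$, so $\hat V_r^\top\Delta V_r=0$ and $\langle\hat c_r,d_r\rangle=0$. On such directions, the derivative of the $r$-th term at $(\hat U_r,\hat V_r,\hat c_r)$ is an isometry, because its three summands are isometric and mutually orthogonal. It differs from $\cJ_r^*$ by $O(\tau)$ in norm. We conclude that
\begin{equation}\label{Z1}
\|Z_1\|_F=(1+o(1))|\Delta|.
\end{equation}

\emph{The nonlinear terms.} We have $\|\Delta V_r\|\le2\tau$, $\|d_r\|\le2\tau$, $\|D\|\le7\sqrt\rho$ and $\|C^*\|\le3\sqrt\rho$. By \eqref{KR} and Lemmas~\ref{lem:feasible} and~\ref{lem:KR},
\begin{align*}
\|Z_2\|_F+\|Z_3\|_F&\le\bigl(\|\Delta V\odot C^*\|+\|V^*\odot D\|+\|U^*\odot D\|+\|\Delta V\odot D\|\bigr)|\Delta|\\
&\le\kappa\log^2N\bigl(\tau\sqrt{\rho+R/n}+\sqrt{\rho L/n}\bigr)|\Delta|.
\end{align*}
The definitions of $\delta$ and $\delta'$ give
\[
\gamma^2\Bigl(\rho+\frac Rn\Bigr)=\Bigl(\frac{\rho^2L}n+\frac{R^2}{n^3}\Bigr)+\Bigl(\frac{\rho R}{n^2}+\frac\rho K\Bigr)+\Bigl(\frac{\rho LR}{n^2}+\frac R{nK}\Bigr)\le\delta'+2\delta.
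\]
Thus $\|Z_2\|_F+\|Z_3\|_F=o(1)|\Delta|$ once $\kappa_0>2\kappa_1+4$. Together with \eqref{secant} and \eqref{Z1}, this proves the first inequality.

It also shows that $\|\mathcal T(\theta)-\mathcal X\|_F\le2|\Delta|$. The derivative of $\mathcal T$ at $\theta$ consists of $R$ blocks of bounded norm, so its norm is at most $\kappa\sqrt R$. The second inequality follows.
\end{proof}

\begin{theorem}\label{thm:exact}
Suppose that Assumption~\ref{ass} holds. With probability at least $1-N^{-10}$, the set $\cD$ computed by Algorithm~\ref{alg} contains a point $\theta^*$ whose $R$ terms are exactly $M_1\circ c_1,\dots,M_R\circ c_R$, and the following statements hold.
\begin{itemize}
\item[(i)] Every $\theta\in\cD$ satisfies $|\theta-\theta^*|\le2\operatorname{dist}(0,\partial\Phi(\theta))$. In particular, $\theta^*$ is the only stationary point of \eqref{problem}.
\item[(ii)] The iterates satisfy $|\theta^k-\theta^*|^2\le(1-\eta_0/(2R))^k\,|\theta^0-\theta^*|^2$.
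\item[(iii)] For every $\varepsilon\in(0,1)$, all terms are computed to Frobenius error $\varepsilon$ in $\operatorname{poly}(N,\log(1/\varepsilon))$ operations.
\end{itemize}
For Gaussian factors and $K=n$, the hypotheses hold whenever $2L(R+n)^2\le n^3/\log^{\kappa_0}N$.
\end{theorem}

\begin{proof}
The point $\theta^*$ is given by Lemma~\ref{lem:feasible}.

(i) Every element of $\partial\Phi(\theta)$ has the form $\nabla f(\theta)+\xi$, where $\xi$ is normal to $\cD$ at $\theta$. Then $\langle\xi,\theta-\theta^*\rangle\ge0$, and Lemma~\ref{lem:secant} gives $\langle\nabla f(\theta)+\xi,\theta-\theta^*\rangle\ge\frac12|\theta-\theta^*|^2$. The Cauchy--Schwarz inequality proves the claim.

(ii) Put $\eta=\eta_0/R$. The projection is nonexpansive and fixes $\theta^*$. By Lemma~\ref{lem:secant},
\[
|\theta^{k+1}-\theta^*|^2\le(1-\eta+\kappa R\eta^2)|\theta^k-\theta^*|^2\le(1-\eta/2)|\theta^k-\theta^*|^2,
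\]
provided that $\eta_0\le1/(2\kappa)$.

(iii) The diameter of $\cD$ is $O(\sqrt R)$, and on $\cD$ each term is an $O(1)$-Lipschitz function of $\theta$. Hence $O(R\log(N/\varepsilon))$ iterations suffice. The projections onto $\cD_1$ and $\cD_2$ require only a linear projection and the clipping of singular values. By Lemma~\ref{lem:feasible}, $\cD_3$ contains a ball of radius $\tau/2\ge1/N$ within its affine constraints. So the ellipsoid method finds a point of $\cD_3$ within $\varepsilon'$ of the exact projection in $\operatorname{poly}(N,\log(1/\varepsilon'))$ operations. By the contraction in (ii), these errors add $O(R\varepsilon')$ to the final distance. It suffices to take $\varepsilon'=\varepsilon/(\kappa R)$.

The last sentence of the theorem is Remark~\ref{rem:range}.
\end{proof}

\begin{remark}
Part (i) does not depend on the local method. If any solver for \eqref{problem}, such as Midas-LL1 \cite{LWC}, is run with these regularizers and returns an $\varepsilon$-stationary point, then that point is within $2\varepsilon$ of the true factors. The iterates are also bounded, since $\cD$ is compact.
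\end{remark}

\section{A low-degree lower bound}\label{sec:lower}

In \eqref{model}, a typical unit combination of the slices has squared norm about $R/K$. In the direction $c_r$, the block $M_r$ supplies a fraction of about $1/\rho$ of the squared norm. We keep this fraction and replace everything else by Gaussian noise.

Under $\mathbb P_0$, the unfolding $Y\in\R^{n^2\times K}$ has independent standard Gaussian entries. Under $\mathbb P_1$,
\[
Y=G(I-cc^\top)+\operatorname{vec}\Bigl(\frac n{\sqrt\rho}M_1+\sqrt{1-1/\rho}\;G'\Bigr)c^\top.
\]
Here $c$ is uniform on the unit sphere, $G$ and $G'$ are standard Gaussian matrices, $M_1$ is as in Assumption~\ref{ass}(i), and all four are independent. The two laws have the same covariance. We use the low-degree method \cite{KWB}; the model is a matrix analogue of the planted vector problem in \cite{MW}.

\begin{theorem}\label{thm:lower}
Let $D\ge2$, and suppose that $\beta:=2D^3n^2K/(R^2L)<1$. Every polynomial $P$ of degree at most $D$ in the entries of $Y$ satisfies
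\[
(\E_1P-\E_0P)^2\le\frac\beta{1-\beta}\operatorname{Var}_0P.
\]
\end{theorem}

\begin{proof}
Let $\psi_a$ be the orthonormal Hermite polynomials. By the Cauchy--Schwarz inequality, it suffices to show that $\sum_{1\le|a|\le D}(\E_1\psi_a)^2\le\beta/(1-\beta)$. Given $(U_1,c)$, the law of $Y$ is $\mathcal N(0,I+\Sigma)$, where, up to the order of the factors,
\[
\Sigma=\rho^{-1}\,\Xi\otimes I_n\otimes cc^\top,\qquad\Xi=(n/L)U_1U_1^\top-I.
\]

Under this law, the Hermite generating function has expectation $\exp(t^\top\Sigma t/2)$. So $\E_\Sigma\psi_a$ vanishes for odd $|a|$, and is a homogeneous polynomial of degree $k$ in $\Sigma$ for $|a|=2k$. For small $\Sigma$ and $\Sigma'$, Parseval's identity and a Gaussian integral give $\sum_a\E_\Sigma\psi_a\,\E_{\Sigma'}\psi_a=\det(I-\Sigma\Sigma')^{-1/2}$. The homogeneous parts of this identity hold for all $\Sigma$ and $\Sigma'$. With primes denoting independent copies, it follows that
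\[
\sum_{|a|=2k}(\E_1\psi_a)^2=\rho^{-2k}\;\E\langle c,c'\rangle^{2k}\;\E\,[z^k]\det(I-z\Xi\Xi')^{-n/2},
\]
where $[z^k]$ extracts the coefficient of $z^k$.

Put $w=n|\tr(\Xi\Xi')|+\sqrt n\,\|\Xi\Xi'\|_F$. Then $n|\tr((\Xi\Xi')^j)|\le w^j$ for every $j\ge1$. The power of the determinant equals $\exp\bigl(\frac n2\sum_jz^j\tr((\Xi\Xi')^j)/j\bigr)$. Its $k$-th coefficient is therefore at most $[z^k](1-wz)^{-1/2}\le w^k$ in absolute value.

We have $\E\Xi^2=\frac{n+1}LI$, and $\E\langle\Xi,B\rangle^2=2\|B\|_F^2/L$ for symmetric $B$. Hence
\[
\E(\tr(\Xi\Xi'))^2\le4n^2/L^2,\qquad\E\|\Xi\Xi'\|_F^2\le4n^3/L^2.
\]
Proposition~\ref{prop:tools}(iii) now gives $\E w^k\le(4D^2n^2/L)^k$ for $k\le D$. Also, $\E\langle c,c'\rangle^{2k}\le(2k-1)!!/K^k\le(k/K)^k$. For $k\le D/2$, the $k$-th sum is thus at most $(2D^3n^2/(\rho^2KL))^k\le\beta^k$. Summing over $k\ge1$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}

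We showed that a random rank-$(L,L,1)$ decomposition can be computed in polynomial time when all three factors are far from having full column rank. For cubic tensors, the admissible number of terms is $n^{3/2}/\sqrt L$ up to logarithms. Two quartic eigenvalue problems locate the terms. They lead to convex constraints under which a stationary point of the least squares problem is the decomposition itself.

The results concern noiseless tensors with square slices and Gaussian factors. We have not optimized the powers of the logarithms or the running time, and we report no numerical experiments. Two questions remain open. The first is whether exact recovery holds without Assumption~\ref{ass}(iii), which matters only for $K<n$ or $K>nL$. The second is whether the lower bound of Theorem~\ref{thm:lower} extends to the model \eqref{model} itself.

\end{document}
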